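\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}\ }
\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter

\title{Fault-Tolerant Aggregation:\\ Exact Averaging Meets Flooding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Flooding copes well with message loss, because it takes whichever links happen to work. It also delivers each value an unknown number of times, which is an obstacle to computing sums and averages exactly. Spanning trees avoid double counting, but they wait for retransmissions at every hop.

In this paper, we show how to combine the speed of flooding with an exact result. We consider static synchronous networks of $n$ nodes with unique identifiers. Each link loses messages independently, at the same rate in both directions, and senders are not notified. Let $\tau$ be the flooding time and $p$ the smallest delivery probability of a link. We present a deterministic protocol, \defn{Gathering by Waves (GW)}, that uses short messages and no global information. It never outputs a wrong value, and with high probability all nodes output the exact average within $O((\tau+1/p)\log^5(n/p))$ rounds. We also show that, if nodes initially know only their own identifier, input and ports, any protocol that commits to an output needs $\Omega(\tau+1/p)$ rounds on \emph{every} network. The time needed for exact aggregation is thus determined network by network, for all loss rates, up to a polylogarithmic factor. On some networks GW takes $O(\sqrt n\log^5 n)$ rounds while every fixed spanning tree takes $\Omega(n)$.

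\parhead{Keywords} Aggregate computation, Distributed computing, Message loss, Flooding, First-passage percolation.
\end{abstract}

\section{Introduction}

Computing the average of values held by the nodes of an unreliable network is a basic task in Sensor Networks, and it presents the designer with a well-known dilemma~\cite{NGSA,MNG}. If each value follows a single route, as in a spanning tree~\cite{TAG}, it is counted exactly once, but every loss on that route must be repaired before the value can go on. If values follow all routes, losses matter much less, but nobody knows how many copies arrive. With short messages, the usual remedy is a duplicate-insensitive sketch, and the answer is then only approximate~\cite{NGSA,MS}.

Almeida, Baquero, Farach-Colton, Jesus and Mosteiro~\cite{MDFU} study how much stochastic message loss slows down averaging when nodes have neither global information nor a failure detector. For small loss rates, they bound the multiplicative overhead of their protocol MDFU over a conductance bound. Their experiments with linear prediction suggest more: even heavy loss may cost almost nothing. They also observe that no algorithm can be faster than the diameter of the network. This raises the question that we answer here. \emph{Given a network and its loss rates, how fast can the exact average be computed?}

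Under message loss, the natural yardstick is the \defn{flooding time} $\tau$, the time that one bit needs to cross the network when every informed node keeps repeating it. If the diameter is $D$ and each message is delivered with probability $p$, a fixed route across the network takes about $D/p$ rounds. Flooding may take only about $D$, because among many alternative links some work at once. The difficulty is that this luck cannot be reused. A flood defines a tree of first arrivals, but adding up values along that tree again costs $1/p$ rounds per hop.

\parhead{Our results}
We assume unique identifiers, synchronous rounds, and independent losses whose rate may differ from link to link but is the same in both directions. Let $p$ be the smallest delivery probability.

We present a deterministic protocol, \defn{Gathering by Waves} (GW), that needs no knowledge of $n$, $\tau$, $p$ or the topology. Its messages hold a constant number of partial sums and logarithmic-size fields. Whatever messages are lost, it never outputs a wrong value. With probability at least $1-1/n$, all nodes output the exact average within
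\[
O\bigl((\tau+1/p)\log^5(n/p)\bigr)
\]
rounds (Theorem~\ref{thm:upper}). Thus, up to the polylogarithmic factor, the wait for a particular link is paid once and not once per hop. Running estimates become exact sooner if the weakest links are not needed for flooding.

We then show that, on every network, a protocol that commits to an output needs $\Omega(\tau+1/p)$ rounds, provided that nodes initially know only their own identifier, input and ports (Theorem~\ref{thm:lower}). This simple bound allows randomization and unbounded messages. So GW is optimal up to a polylogarithmic factor on each individual network.

To our knowledge, the best earlier guarantee for exact aggregation with short messages on general lossy networks is that of a spanning tree with retransmissions. The improvement can be polynomial, from $\Omega(n)$ to $O(\sqrt n\log^5n)$. It concerns heavy loss: when $p$ is constant, $\tau=\Theta(D)$ and a tree is faster than our bound. We have not optimized constants or logarithms.

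The protocol rests on two ideas. The first is that a lucky flood can be \emph{replayed statistically}. We draw one set of link delays, which defines a metric of diameter about $\tau$. Each delay is split into a part that the endpoints store and a part that the link generates afresh. Later floods then follow new routes, yet they reproduce the distances of this one metric to within one percent of any chosen scale. The second idea is that such distance measurements suffice for aggregation. Partial sums that are far from all others can move without interference, and we move them so that \emph{every} partial sum gets closer to another one.

\parhead{Roadmap}
Section~\ref{sec:prelim} gives the model, the problem and previous work. Section~\ref{sec:waves} shows how to replay a flood, and Section~\ref{sec:gather} how to gather partial sums. Section~\ref{sec:gw} assembles and analyzes GW. Section~\ref{sec:lower} contains the lower bound and the comparison with trees.

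\section{Preliminaries}
\label{sec:prelim}

\parhead{Model}
The network is a static connected undirected graph with a set $V$ of $n\ge2$ \defn{nodes} and diameter $D$. Nodes do not fail. Their identifiers (IDs) are distinct positive integers of $O(\log n)$ bits. A node knows its own ID and tells its \defn{links} apart by local port numbers. It knows nothing else about the network, not even the IDs of its neighbors. (In~\cite{MDFU}, nodes know their neighbors, but IDs need only be locally distinct.)

All nodes start together and work in \defn{rounds}. In each round a node may send one message over each of its links. Link $e$ \defn{delivers} with probability $p_e>0$, independently for each round, link and direction. We write $f_e=1-p_e$ and $p=\min_e p_e$. A sender does not learn whether its message arrived, and a receiver cannot distinguish loss from silence.

Suppose that node $i$ alone is informed at the start, and that informed nodes transmit over all links in all rounds. Let $X(i,j)$ be the number of rounds until $j$ is informed. The \defn{flooding time} $\tau$ is the least $t$ such that $\Prob(X(i,j)\le t)\ge1/2$ for all $i,j$. Markov's inequality on a shortest path gives $\tau\le 2D/p$, and clearly $\tau\ge D$. Disjoint periods of $\tau$ rounds are independent, so for every integer $s\ge0$,
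\begin{equation}
\Prob(X(i,j)>s\tau)\le 2^{-s}. \label{eq:flood}
\end{equation}
A number $T$ is \defn{admissible} if the links with $p_e\ge1/T$ form a connected spanning subnetwork whose flooding time is at most $T$. Adding links can only speed up flooding. Hence every number above an admissible one is admissible, and every admissible number is at least $\tau$. The number $\tau+1/p$ is always admissible.

We write $\log$ for $\log_2$, and $G\sim\Geo(g)$ if $\Prob(G\ge m)=g^m$ for $m=0,1,\dots$

\parhead{Problem}
Node $i$ has an input $v_i$, a nonnegative integer of $B\ge1$ bits. All nodes must obtain $\overline v=\sum_i v_i/n$ exactly. A node keeps an \defn{estimate}, which it may revise, and at some point produces an \defn{output}, which it may not. It continues to take part in the protocol afterwards.

\parhead{Previous Work}
Mass-Distribution protocols~\cite{KDG,BGPS} converge in a time governed by the mixing of a random walk, and they need reliable or detectable delivery. Flow-Updating~\cite{FU}, MDFU~\cite{MDFU}, running sums~\cite{VHD} and relaxed ADMM~\cite{BCST} tolerate undetected loss by keeping state for each link. They are linear iterations, whose analyses give asymptotic convergence or rates in terms of conductance, ergodicity coefficients or eigenvalues. A reliable protocol can also be simulated by coding, with a multiplicative slowdown~\cite{RS,SH}.

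Multi-path aggregation with sketches is studied in~\cite{NGSA} and is combined with trees in~\cite{MNG}. The result closest to ours is due to Mosk-Aoyama and Shah~\cite{MS}, who reduce summation to information spreading. They obtain relative error $\xi$ with an overhead of order $\xi^{-2}$, which is polynomial in $n$ for an exact count. Opportunistic routing~\cite{ExOR} exploits lucky links for point-to-point traffic, where the destination can discard duplicates. In directed networks of unknown topology, Kuhn and Oshman~\cite{KO} show that exact counting with logarithmic-size messages needs nearly linear time even at diameter $2$. Hence fast flooding alone does not imply fast exact aggregation.

We borrow several tools. Lemma~\ref{lem:conc} applies Freedman's exponential method~\cite{Freedman} to the martingale that Aldous~\cite{Aldous} used to bound the variance of first-passage times. Lemma~\ref{lem:split} is a discrete form of the classical decomposition of exponential variables~\cite{GL}. The coloring in Section~\ref{sec:gather} is a weak $2$-coloring in the sense of~\cite{NS}, and halving the number of fragments in each phase is standard~\cite{GHS}.

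\section{Replaying a Flood}
\label{sec:waves}

GW is a sequence of \defn{runs}. A run has two parameters, a power of two $T$ and an ID length $\ell$. We set
\[
k=C(\ell+\log T),\qquad K=\text{the least power of two with }K\ge4Tk,
\]
where $C$ is a sufficiently large integer constant. The timing of all operations of a run depends only on $T$ and $\ell$. A run is \defn{adequate} if all nodes take part in it, $T$ is admissible, and $\ell$ is the bit length of the largest ID. In that case $n<2^\ell$.

In an \defn{exchange}, each node repeats one message per link for $K$ rounds. Over a link with $p_e\ge1/(4T)$, the message fails to arrive with probability at most $e^{-k}$.

\subsection{The Metric}

A run begins with the following \defn{setup}.
\begin{enumerate}
\item For $32Tk$ rounds, each node sends its ID over all its links. The endpoint with the larger ID is the \defn{host} of a link. It declares the link \defn{usable} if it received at least $16k$ of these messages.
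\item For each $j=0,\dots,\log K-1$, all nodes send probes during two periods of $K$ rounds. The host of a usable link $e$ cuts each period into blocks of $2^j$ rounds, and counts the blocks that precede the first block with a delivery. Let $G,G'$ be the two counts. The host sets $\beta_j(e)=1+G'$ if $G$ is odd, and $\beta_j(e)=0$ otherwise. If a period has no delivery, the link is dropped.
\item In $\log K$ exchanges, the host reports these numbers to the other endpoint.
\end{enumerate}
For $0\le J\le\log K$, define
\[
a_J(e)=1+\sum_{j<J}\beta_j(e),\qquad w(e)=a_{\log K}(e).
\]
Let $\Gamma$ be the graph obtained by replacing each usable link $e$ with a path of $w(e)$ edges. We call its vertices \defn{points}, and write $d$ for its distance. Each node is a point,+ and the interior points of a link are simulated by its host. Each point has an \defn{address} of $O(k)$ bits, which includes the ID of the node that simulates it. In a \defn{step}, all adjacent points swap one message. A step costs one exchange.

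The reason for this choice of lengths is the following identity.

\begin{lemma}
\label{lem:split}
Let $G,G'\sim\Geo(g)$ and $G''\sim\Geo(g^2)$ be independent. Let $\beta=1+G'$ if $G$ is odd, and $\beta=0$ otherwise. Then $\beta+G''\sim\Geo(g)$.
\end{lemma}

\begin{proof}
The generating function of $\Geo(g)$ is $(1-g)/(1-gz)$, and $G$ is odd with probability $g/(1+g)$. Therefore
\[
\E z^\beta=\frac1{1+g}+\frac g{1+g}\cdot\frac{(1-g)z}{1-gz}=\frac{1-g^2z}{(1+g)(1-gz)}.
\]
Multiplying by $\E z^{G''}=(1-g^2)/(1-g^2z)$ gives $(1-g)/(1-gz)$. \qed
\end{proof}

\subsection{Waves}

A \defn{wave} of scale $\delta$, where $100\le\delta\le5Tk$, starts from a set $Z$ of points called \defn{sources}, each with a message. It gives every point $y$ a \defn{reading} $\tilde d(y)$, possibly infinite. If the reading is finite, $y$ also \defn{hears} the message of one source. With $\eps=\delta/100$, the wave is \defn{accurate} if the following hold for all $y$.
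\begin{description}
\item[(W1)] If $d(Z,y)\le2\delta$, then $\tilde d(y)\le d(Z,y)+\eps$.
\item[(W2)] If $y$ hears source $z$, then $d(z,y)\le\tilde d(y)+\eps$.
\end{description}

Let $c=10^6$. A \defn{short} wave, with $\delta<2ck^2$, is a breadth-first search in $\Gamma$ of $\lfloor3\delta\rfloor$ steps. It takes $O(\delta Tk)$ rounds.

For a \defn{long} wave, with $\delta\ge2ck^2$, let $J\ge0$ be the least integer such that $2^J\ge8cTk^2/\delta$. Then $2^J\le4T\le K$. The wave has three parts.
\begin{enumerate}
\item In one exchange, each node $u$ learns the nearest source in the interior of each of its links, with its message. Let $o(u)$ be the least distance to such a source, measured along the link. If $u$ is itself a source then $o(u)=0$, and if neither case applies then $o(u)=\infty$.
\item There follow $\lfloor3\delta\rfloor$ blocks of $2^J$ rounds. An \defn{active} node sends its message over all usable links in every round. Node $u$ is activated at the end of block $o(u)$, with the message of the corresponding source. If node $v$ first receives a message over $e$ in block $t$, it is activated with that message at the end of block $t+a_J(e)-1$. Only the first activation of a node counts, and ties are broken arbitrarily. The reading $\tilde d(v)$ is the block of this activation, or $\infty$ if there is none.
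\item Neighbors exchange readings and messages. The reading of an interior point is the least of the following: its distance along the link to a source on that link, and, for each endpoint $v$, its distance along the link to $v$ plus $\tilde d(v)$. It hears the corresponding message.
\end{enumerate}
A long wave takes $O(K+\delta2^J)=O(Tk^2)$ rounds, whatever its scale. Its accuracy comes from the concentration of flooding times.

\begin{lemma}
\label{lem:conc}
Consider a finite directed network in which at most $n^2$ arcs can lose messages, each delivering independently with probability at least $q$ per round. Let $Y$ be the number of rounds that flooding from $u$ needs to inform a reachable vertex $v$, and let $R\ge(2+2\ln n)/q$. Then, for $0<\eta\le1$,
\[
\Prob\bigl(|Y-\E Y|>\eta Y+Rk/\eta\bigr)\le2e^{-k}.
\]
\end{lemma}

\begin{proof}
Let $S_t$ be the informed set after $t$ rounds. Let $h(S)$ be the expected time to inform $v$ starting from informed set $S$. It does not increase when $S$ grows.

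Let $S^+$ consist of $S$ and its out-neighbors. The wait for one arc is stochastically at most $1$ plus an exponential variable of rate $q$. So the expected time until all arcs leaving $S$ have delivered is at most $1+(1+2\ln n)/q\le R$. Hence $h(S)\le R+h(S^+)$. As $S_t\subseteq S_{t+1}\subseteq S_t^+$, we get
\[
0\le h(S_t)-h(S_{t+1})\le R.
\]

The process $M_t=\min\{t,Y\}+h(S_t)$ is a martingale that starts at $\E Y$ and stops at value $Y$, at time $Y$. Given the past, an increment $\zeta$ has mean zero and lies in $[-R,1]$. From $(1-\zeta)(\zeta+R)\ge0$, its second moment is at most $R$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $e^{\theta\zeta}$ is at most $e^{\theta^2R}$ whenever $|\theta|\le1/R$. Thus
$\exp(\theta(M_t-\E Y)-\theta^2R\min\{t,Y\})$
is a supermartingale, and Fatou's lemma gives
\[
\E\exp\bigl(\theta(Y-\E Y)-\theta^2RY\bigr)\le1.
\]
Apply Markov's inequality with $\theta=\eta/R$ and with $\theta=-\eta/R$. \qed
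\end{proof}

We call a run \defn{clean} if
\begin{enumerate}
\item[(i)] all links with $p_e\ge1/T$ are usable, all usable links have $p_e\ge1/(4T)$, and none is dropped;
\item[(ii)] every exchange succeeds on every usable link;
\item[(iii)] $\Gamma$ is connected and has diameter at most $5Tk$; and
\item[(iv)] every wave is accurate.
\end{enumerate}
A run will consist of $O(k^4)$ exchanges and waves, whose scales are fixed in advance. The sources of a wave may depend on $\Gamma$ and on everything that happened earlier.

\begin{lemma}
\label{lem:clean}
An adequate run is clean with probability at least $1-1/(3n)$.
\end{lemma}

\begin{proof}
In the first part of the setup, the expected count is at least $32k$ if $p_e\ge1/T$, and less than $8k$ if $p_e<1/(4T)$. By Chernoff bounds, each link is misclassified with probability at most $e^{-k}$. Condition on a correct set of usable links. On each of them, each period of probes and each exchange fails with probability at most $e^{-k}$ per direction. This deals with (i), (ii) and the short waves.

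For the analysis, extend any period without a delivery by fictitious blocks. The counts at level $j$ are then independent $\Geo(f_e^{2^j})$ variables. Introduce further independent variables $G^*_e\sim\Geo(f_e^K)$, and let $d^*$ be the distance between nodes under the lengths $w^*(e)=w(e)+G_e^*$. Except with probability $n^2e^{-k}$, we have $w^*=w$, so that $d^*=d$ on nodes. Downward induction on $J$ with Lemma~\ref{lem:split} shows that
\begin{equation}
\text{given $a_J$, the variables $w^*(e)-a_J(e)$ are independent $\Geo\bigl(f_e^{2^J}\bigr)$.}
\label{eq:replay}
\end{equation}

We use the following observation twice. The law of the distance between two given nodes does not change if each link has two independent lengths, one per direction, instead of a single length with the same law. Indeed, Dijkstra's algorithm examines each link only from the endpoint that it settles first.

For $J=0$, \eqref{eq:replay} and the observation show that $d^*(u,v)$ is distributed as $X(u,v)$ in the network of usable links. That network has flooding time at most $T$, so $\Prob(d^*(u,v)>Tk)\le2^{-k}$ by~\eqref{eq:flood}. Also, $\Prob(w^*(e)>4Tk)\le e^{-k}$. Each point of $e$ is within $w(e)/2$ of a node, so (iii) holds outside these events.

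Now fix a long wave. For each direction $(u,v)$ of a usable link $e$, let $G_{uv}$ be the number of blocks after the activation of $u$ that precede the first block with a delivery. Activations depend only on earlier blocks. So the $G_{uv}$ may be drawn in advance, as independent $\Geo(f_e^{2^J})$ variables. Let $d'$ be the directed distance under the lengths $a_J(e)+G_{uv}$. By construction,
\begin{equation}
\tilde d(v)=\min_{u\in V}\{o(u)+d'(u,v)\}
\label{eq:reading}
\end{equation}
if this minimum is at most $3\delta$, and $\tilde d(v)=\infty$ otherwise. In the first case, the message of $v$ comes from the source associated with a minimizing $u$.

Fix nodes $u,v$ and condition on $a_J$. By~\eqref{eq:replay} and the observation, $Y=d^*(u,v)$ and $Y'=d'(u,v)$ have the same law. It is the law of a flooding time, in the directed network where each direction of $e$ is one lossy arc followed by $a_J(e)-1$ reliable arcs. The lossy arc delivers with probability
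\[
1-f_e^{2^J}\ \ge\ 1-e^{-2^J/(4T)}\ \ge\ \tfrac12\min\{1,2^J/(4T)\}\ \ge\ ck^2/\delta .
\]
Since $k\ge2+2\ln n$, we may apply Lemma~\ref{lem:conc} to both variables with $R=\delta/(ck)$ and $\eta=1/2000$. Except with probability $4e^{-k}$,
\[
|Y-Y'|\le(Y+Y')/2000+\delta/250 .
\]
If $\min\{Y,Y'\}\le3\delta$, then $Y+Y'\le6\delta+|Y-Y'|$, and it follows that $|Y-Y'|\le\delta/100$. Outside the exceptional events we therefore have, for \emph{all} nodes $u,v$,
\begin{equation}
\min\{d(u,v),d'(u,v)\}\le3\delta\quad\Longrightarrow\quad|d(u,v)-d'(u,v)|\le\eps .
\label{eq:close}
\end{equation}

This statement does not involve the sources, and it implies accuracy for any choice of them. For (W1), take a shortest path from $Z$ to $y$. If it contains no node, it lies inside one link and is measured exactly. Otherwise, apply~\eqref{eq:reading} and~\eqref{eq:close} to its first node $u$ and its last node $v$. For (W2), a reading is either a distance along one link, or is obtained from a pair $u,v$ in~\eqref{eq:reading} with $d'(u,v)\le3\delta$. In the second case, replacing $d'(u,v)$ by $d(u,v)$ gives the length of a walk in $\Gamma$ from the source to $y$, and adds at most $\eps$.

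The exceptional events have total probability $O(k^4n^22^{-k})$. As $k\ge C\log n$, this is at most $1/(3n)$ for large $C$. \qed
\end{proof}

\section{Gathering by Waves}
\label{sec:gather}

A \defn{token} represents a set of nodes and sits at a point of $\Gamma$. Its \defn{name} is the largest ID in the set. It also carries a \defn{payload}, for instance the size of the set and the sum of its inputs. The set itself is not stored. Tokens at the same point can be merged into one that represents the union. Initially, each participating node holds a token that represents only itself.

Algorithm~\ref{alg:gather} merges all tokens. Its inner loop maintains that every token has another token within distance $\delta$, while $\delta$ shrinks geometrically. It uses the four operations below. Their waves have the current scale $\delta$, and $\eps=\delta/100$. A wave from a set of tokens is a wave from their points.

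\begin{algorithm}[t]
\caption{\textsc{Gather}. All points execute each line in the same rounds.}
\label{alg:gather}
\For{each of $\ell$ phases}{
  $\delta\leftarrow5Tk$\;
  \While{$\delta\ge100$}{
    \textsc{Color}; \textsc{Classify}\;
    \textsc{Move}(lonely red tokens, blue tokens, $95\eps$)\;
    \textsc{Move}(lonely blue tokens, red tokens, $97\eps$)\;
    $\delta\leftarrow0.98\,\delta$\;
  }
  $\delta\leftarrow100$; \textsc{Color}\;
  \textsc{Walk}(red tokens, points with a blue token)\;
  \textsc{Walk}(all tokens, points with tokens of both colors)\;
  merge the tokens at each point\;
}
\end{algorithm}

\parhead{Color}
All tokens start uncolored. For each of the $\ell$ bit positions in turn, let $U_0$ and $U_1$ be the uncolored tokens whose names have bit $0$ and $1$ in that position. After a wave from $U_0$, the tokens of $U_1$ with reading at most $101\eps$ turn red. After a wave from these newly red tokens, the tokens of $U_0$ with reading at most $103\eps$ turn blue. When all positions are done, there is a wave from all red tokens. Each uncolored token turns blue if its reading is at most $101\eps$, and red otherwise.

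\parhead{Classify}
For each bit position and each bit value, there is a wave from the tokens whose names have that value in that position. A token is \defn{crowded} if it reads at most $60\eps$ in some wave for which its own bit has the opposite value. Otherwise it is \defn{lonely}.

\parhead{Move$(M,Z,r)$}
There are three waves. After a wave from $Z$, the points with reading at most $r$ become \defn{candidates}. Next, the candidates send a wave carrying their addresses. A token of $M$ that is not at a candidate and hears an address takes that point as its \defn{destination}. Finally, these tokens are removed from their points and sent in a wave, together with the addresses of their origins and destinations. A point adopts the token it hears only if it is the destination. At most one token leaves any point.

\parhead{Walk$(M,Z)$}
A breadth-first search of $208$ steps from $Z$ gives a parent to each point outside $Z$ that it reaches. In each of $208$ further steps, every point with a parent merges the tokens of $M$ that it holds, sends the result to its parent, and deletes it.

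\smallskip
In any execution, a token that is sent is deleted at its origin and adopted at most once. Hence \emph{the tokens always represent disjoint sets}, and their names are distinct. A run that is not clean may lose tokens, but it never duplicates them.

\begin{lemma}
\label{lem:color}
In a clean run, suppose that every token has another within distance $\delta$. After \textsc{Color}, every token has one of the opposite color within distance $104\eps$.
\end{lemma}

\begin{proof}
Consider one bit position. By (W2), a token that turns red has a token of $U_0$ within $102\eps$. By (W1), that token then reads at most $103\eps$ and turns blue. By (W2), a token that turns blue has a red one within $104\eps$.

Two tokens within distance $\delta=100\eps$ cannot both stay uncolored through all positions: at a position where their names differ, the one in $U_1$ would turn red by (W1). So, before the last wave, every uncolored token has a colored one within $\delta$. If it turns blue, it has a red token within $102\eps$ by (W2). If it turns red, it had no red token within $\delta$ by (W1), so it has a blue one within $\delta$. \qed
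\end{proof}

\begin{lemma}
\label{lem:contract}
In a clean run, suppose that every token has another within distance $\delta$ at the start of an iteration of the inner loop. Then no token is lost in this iteration, and afterwards every token has another within distance $0.98\,\delta$.
\end{lemma}

\begin{proof}
By (W2), a crowded token has another token within $61\eps$. By (W1), a lonely token is more than $59\eps$ away from all others. Only lonely tokens move, each at most once.

Consider \textsc{Move}$(M,Z,r)$, and suppose that every token of $M$ is within distance $L$ of $Z$, where $r\le L\le r+20\eps$. Put $m=L-r+4\eps\le24\eps$. We claim that each token of $M$ moves by at most $m$ and ends within $r+\eps$ of $Z$.

By (W2), all candidates are within $r+\eps$ of $Z$, so the claim holds for a token at a candidate. Let $x$ be the point of any other token of $M$. By (W1), all points within $r-\eps$ of $Z$ are candidates. So a shortest path from $Z$ to $x$ contains a candidate at distance $\lfloor r-\eps\rfloor\ge r-2\eps$ from $Z$, where we use $\eps\ge1$. This candidate is within $L-r+2\eps$ of $x$. By (W1) and (W2), the token obtains a destination $y$ with $d(x,y)\le m$. In the third wave, again by (W1) and (W2), $y$ hears a source $x'$ with $d(x',y)\le m+2\eps$. Then
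\begin{equation}
d(x,x')\le2m+2\eps\le50\eps<59\eps ,
\label{eq:isolated}
\end{equation}
so $x'=x$ and $y$ adopts the token. This proves the claim.

In the first move, Lemma~\ref{lem:color} allows $L=104\eps$. Each lonely red token moves by at most $13\eps$ and ends within $96\eps$ of a blue token. In the second move we may therefore take $L=117\eps$. Each lonely blue token moves by at most $24\eps$ and ends within $98\eps$ of a red token.

A blue token within $96\eps$ of a red one is at a candidate in the second move, so it stays. Hence each lonely red token keeps its partner. Finally, a crowded token does not move, and its partner ends within $61\eps+24\eps=85\eps$ of it. \qed
\end{proof}

\begin{lemma}
\label{lem:gather}
\textsc{Gather} takes $O(Tk^5)$ rounds. In a clean run, it merges any nonempty set of initial tokens into one.
\end{lemma}

\begin{proof}
Suppose that a phase starts with at least two tokens. By (iii), every token has another within $5Tk$. By Lemma~\ref{lem:contract}, every token has another within distance $100$ when the inner loop ends. By Lemma~\ref{lem:color}, every token then has one of the opposite color within $104$.

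The first walk brings every red token to a point with a blue token, moving it by at most $104$. Every blue token is then within $208$ of a point with both colors, so the second walk brings all tokens to such points. Each of these points holds at least two of the tokens with which the phase started. So the number of tokens is at least halved. A single token finds no target and stays where it is. Since $n<2^\ell$, one token remains after $\ell$ phases.

There are $O(k)$ phases, each with $O(\log(Tk))=O(k)$ scales, and $O(k)$ waves per scale. The long waves cost $O(Tk^2)$ rounds each, or $O(Tk^5)$ in all. The short scales of a phase form a geometric sequence with sum $O(k^2)$. So the short waves and the walks use $O(k^4)$ exchanges, which is again $O(Tk^5)$ rounds. \qed
\end{proof}

\section{Aggregation without Global Information}
\label{sec:gw}

It remains to find adequate parameters, and to detect that a token represents the whole network although $n$ is unknown. For the latter, we check that the set it represents has no outgoing link. Algorithm~\ref{alg:run} describes a complete run.

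\begin{algorithm}[t]
\caption{One run of GW.}
\label{alg:run}
perform the setup\;
each node $i$ creates a token with count $1$ and sum $v_i$\;
\textsc{Gather}, adding counts and sums at merges\;
each remaining token takes (name, count, sum) as its \defn{label}\;
retrace \textsc{Gather} backwards, returning the labels to the nodes\;
exchange labels over all links, usable or not\;
a node with label $\lambda$ that received $\lambda$ over every link creates a new token with payload $(\lambda,1)$\;
\textsc{Gather} the new tokens, where $(\lambda,s)$ and $(\lambda,s')$ merge into $(\lambda,s+s')$, and any other merge gives a void payload\;
if a payload $(\lambda,s)$ has $s$ equal to the count in $\lambda$, declare $\lambda$ \defn{certified}\;
\end{algorithm}

The \defn{retracing} undoes the merges and transfers in reverse order. A merge is undone by copying the label to the parts. A step of a walk is undone by a step in the opposite direction. The third wave of a move is undone by a wave of the same scale. In it, each destination that adopted a token sends that token's label, addressed to the origin. A point accepts only a label addressed to it. Retracing takes no longer than \textsc{Gather}.

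\parhead{Schedule}
Each node keeps as $\ell$ the largest ID length that it has heard of. For each value of $\ell$, the runs with $T=1,2,4,\dots$ are scheduled consecutively from the first round. A node takes part in a run of this schedule if it holds that value of $\ell$ when the run starts, and it leaves if its value grows. It ignores run messages tagged with another $\ell$.

In addition, in every round, each node sends over all links its value of $\ell$, the label of largest count that it has seen, and a certified label if it has seen one. These background messages play no role inside a run. The estimate of a node is the sum divided by the count in its label of largest count, or its input if it has no label. When it first sees a certified label, it outputs the ratio in that label.

\begin{lemma}
\label{lem:cert}
In any run, every label contains the size and the input sum of some set of nodes, and for a certified label this set is $V$. A clean run produces a label for $V$. If moreover $T\ge1/p$, it certifies that label.
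\end{lemma}

\begin{proof}
The tokens left by the first \textsc{Gather} represent disjoint sets, so they have distinct labels. Let $S_\lambda$ be the set with label $\lambda$. During retracing, a label passes only from a token to the tokens from which it arose. Hence only nodes of $S_\lambda$ obtain $\lambda$.

If $\lambda$ is certified, then $|S_\lambda|$ distinct nodes created the payload $(\lambda,1)$, so every node of $S_\lambda$ did. Each of them received $\lambda$ from all its neighbors, which therefore belong to $S_\lambda$. By connectivity, $S_\lambda=V$.

In a clean run, Lemma~\ref{lem:gather} gives a label for $V$. The retracing of walks succeeds by (ii). Consider the retracing of a move, with $m$ as in Lemma~\ref{lem:contract}. An origin $x$ has a source within distance $m$, so it hears a source within $m+2\eps$. The origin $x'$ addressed by that source is within $m$ of it. Thus~\eqref{eq:isolated} holds again, and $x'=x$. By induction, all nodes obtain the label. If $T\ge1/p$, all links are usable, so the exchange succeeds and every node creates a new token. By Lemma~\ref{lem:gather} these are all merged, and the label is certified. \qed
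\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:upper}
Consider any network of $n$ nodes in the model of Section~\ref{sec:prelim}, running GW.
\begin{enumerate}
\item[(a)] Whatever messages are lost, every output equals $\overline v$, and the messages of round $r$ have $O(B+\log(nr))$ bits.
\item[(b)] With probability at least $1-1/n$, all nodes produce their output within $O((\tau+1/p)\log^5(n/p))$ rounds.
\item[(c)] For any admissible $T_0$, with probability at least $1-1/n$, all estimates equal $\overline v$ from round $O(T_0\log^5(nT_0))$ on.
\end{enumerate}
\end{theorem}

\begin{proof}
Outputs are correct by Lemma~\ref{lem:cert}. A message holds a constant number of sums, counts, IDs, addresses, lengths and readings. A run in progress in round $r$ has $T=O(r)$. This proves (a).

Let $T_0$ be admissible, let $\ell$ be the length of the largest ID, and let $T$ be the least power of two with $T\ge2T_0$. In the schedule for $\ell$, the run with parameter $T/2$ lasts more than $C\ell T_0$ rounds. By~\eqref{eq:flood}, all nodes know $\ell$ when the next run starts, except with probability $n2^{-C\ell}\le1/(3n)$. That run is then adequate. By Lemma~\ref{lem:clean} it is clean, except with probability $1/(3n)$. By Lemma~\ref{lem:cert} it then produces a label for $V$.

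Except with probability $1/(3n)$, all nodes hold a label of count $n$ after $C\ell T_0$ more rounds. No label has a larger count, and every label of count $n$ has the correct sum. So the estimates remain exact.

The setup takes $O(Tk^2)$ rounds, so by Lemma~\ref{lem:gather} a run takes $O(Tk^5)$ rounds. Summing over the powers of two up to $T$ gives $O(T_0\log^5(nT_0))$, which proves (c).

For (b), take $T_0=\tau+1/p\le3n/p$. The label is now certified, and certified labels spread in the same way. \qed
\end{proof}

\section{Optimality on Every Network}
\label{sec:lower}

\subsection{Lower Bound}

Call a protocol \defn{valid} if, on every network and every input, the probability that some node outputs a wrong value is at most $1/10$. It may be randomized and use messages of any size. As in Section~\ref{sec:prelim}, a node initially knows only its ID, input and ports.

\begin{theorem}
\label{thm:lower}
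Fix a valid protocol, any network and any input. If all nodes produce their output within $t$ rounds with probability at least $9/10$, then $t\ge(\tau+1/p)/5$.
\end{theorem}

\begin{proof}
With probability at least $8/10$, all nodes output $\overline v$ within $t$ rounds.

Suppose that $t<\tau$. Then $\Prob(X(i,j)>t)>1/2$ for some $i,j$. Change $v_i$, keeping the losses and the coins of the protocol. When $X(i,j)>t$, node $j$ has the same history for $t$ rounds under both inputs. So, with probability more than $3/10$, it outputs the old average on the new input. This contradicts validity.

Suppose that $t\le1/(4p)$, and let $\{i,j\}$ be a link with delivery probability $p$. Subdivide it with a new node $z$ whose input differs from $\overline v$. This changes the average. Give both new links delivery probability $p$, and keep the ports at $i$ and $j$. Couple the losses on $(z,j)$ with those on $(i,j)$, and the losses on $(z,i)$ with those on $(j,i)$, keeping all other randomness. With probability at least $1-2pt\ge1/2$, neither direction delivers within $t$ rounds. The original nodes then have the same histories in both networks. So they err on the new network with probability at least $3/10$, again a contradiction.

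Hence $t\ge\tau$ and $4t\ge1/p$. \qed
\end{proof}

The first half of the proof does not change the network. The bound $t\ge\tau$ therefore holds even if the nodes know the network, and it applies to estimates as well as outputs. When $\tau=\Omega(1/p)$, for instance when $D\ge1/p$, GW is thus optimal up to a polylogarithmic factor even against protocols designed for the given network. The term $1/p$ relies on nodes committing to an output without global information. We do not claim that it is necessary for estimates alone.

\subsection{Comparison with Fixed Routes}

Take $m\ge2$ layers of $m$ nodes each, and join consecutive layers completely. Let every link deliver with probability $p=1/m$. Then $n=m^2$.

An informed node informs some node of a given adjacent layer with probability $1-(1-1/m)^m>1/2$ in each round. So a flood reaches a neighbor of any given target in at most $2m$ expected rounds, and the target itself in at most $m$ more. Hence $\tau\le6m$, and GW outputs within $O(\sqrt n\log^5n)$ rounds with probability at least $1-1/n$.

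In contrast, any fixed path from the first layer to the last has at least $m-1$ links, and each costs $m$ rounds in expectation. Aggregating and announcing the result over any spanning tree chosen in advance therefore takes $\Omega(n)$ expected rounds. Even without any loss, every protocol needs $m-1$ rounds on this network. So here, losing all but a $1/\sqrt n$ fraction of the messages slows down exact averaging by at most a polylogarithmic factor.

\begin{thebibliography}{99}

\bibitem{Aldous}
D.~J. Aldous. Weak concentration for first passage percolation times, graph coverage times, and general increasing set-valued processes. \emph{ALEA}, 13, 2016.

\bibitem{MDFU}
P.~S. Almeida, C.~Baquero, M.~Farach-Colton, P.~Jesus, and M.~A. Mosteiro. Fault-tolerant aggregation: Flow-Updating meets Mass-Distribution. arXiv:1109.4373, 2011.

\bibitem{BCST}
N.~Bastianello, R.~Carli, L.~Schenato, and M.~Todescato. Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence. arXiv:1901.09252, 2019.

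\bibitem{ExOR}
S.~Biswas and R.~Morris. ExOR: Opportunistic multi-hop routing for wireless networks. In \emph{Proc. ACM SIGCOMM}, 2005.

\bibitem{BGPS}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah. Randomized gossip algorithms. \emph{IEEE Transactions on Information Theory}, 52(6), 2006.

\bibitem{Freedman}
D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1), 1975.

\bibitem{GHS}
R.~G. Gallager, P.~A. Humblet, and P.~M. Spira. A distributed algorithm for minimum-weight spanning trees. \emph{ACM Transactions on Programming Languages and Systems}, 5(1), 1983.

\bibitem{GL}
D.~P. Gaver and P.~A.~W. Lewis. First-order autoregressive gamma sequences and point processes. \emph{Advances in Applied Probability}, 12(3), 1980.

\bibitem{FU}
P.~Jesus, C.~Baquero, and P.~S. Almeida. Fault-tolerant aggregation by flow updating. In \emph{Proc. DAIS}, LNCS 5523, 2009.

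\bibitem{KDG}
D.~Kempe, A.~Dobra, and J.~Gehrke. Gossip-based computation of aggregate information. In \emph{Proc. IEEE FOCS}, 2003.

\bibitem{KO}
F.~Kuhn and R.~Oshman. The complexity of data aggregation in directed networks. In \emph{Proc. DISC}, 2011.

\bibitem{TAG}
S.~Madden, M.~J. Franklin, J.~M. Hellerstein, and W.~Hong. TAG: A tiny aggregation service for ad-hoc sensor networks. In \emph{Proc. OSDI}, 2002.

\bibitem{MNG}
A.~Manjhi, S.~Nath, and P.~B. Gibbons. Tributaries and deltas: Efficient and robust aggregation in sensor network streams. In \emph{Proc. ACM SIGMOD}, 2005.

\bibitem{MS}
D.~Mosk-Aoyama and D.~Shah. Fast distributed algorithms for computing separable functions. \emph{IEEE Transactions on Information Theory}, 54(7), 2008.

\bibitem{NS}
M.~Naor and L.~Stockmeyer. What can be computed locally? \emph{SIAM Journal on Computing}, 24(6), 1995.

\bibitem{NGSA}
S.~Nath, P.~B. Gibbons, S.~Seshan, and Z.~R. Anderson. Synopsis diffusion for robust aggregation in sensor networks. In \emph{Proc. ACM SenSys}, 2004.

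\bibitem{RS}
S.~Rajagopalan and L.~J. Schulman. A coding theorem for distributed computation. In \emph{Proc. ACM STOC}, 1994.

\bibitem{SH}
R.~T. Sukhavasi and B.~Hassibi. Tree codes improve convergence rate of consensus over erasure channels. arXiv:1204.0301, 2012.

\bibitem{VHD}
N.~H. Vaidya, C.~N. Hadjicostis, and A.~D. Dom\'inguez-Garc\'ia. Distributed algorithms for consensus and coordination in the presence of packet-dropping communication links, Part II: Coefficients of ergodicity analysis approach. arXiv:1109.6392, 2011.

\end{thebibliography}

\end{document}
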